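# Leverage-Based Sampling for Low-Rank Tensor Decomposition with Robust Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of an alternating method for the canonical polyadic (CP) decomposition is a regression problem. Its design matrix is a Khatri–Rao product of $d$ factor matrices, with $r$ columns and a number of rows $N$ that is exponential in $d$. For the squared loss, Larsen and Kolda proved that $O(r^d/\epsilon)$ rows, drawn from a distribution that depends only on the factors, give a $(1+\epsilon)$-accurate solution. Exact leverage score sampling later reduced this to $O(r\log r+r/\epsilon)$. We remove the restriction to the squared loss. We construct one distribution that serves every loss that is a nondecreasing concave function of the squared residual, including the absolute, Huber, Cauchy, and Tukey losses, under arbitrary constraints. It needs $\tilde O(r\epsilon^{-2}\log N)$ rows, which is optimal up to logarithms of $r$, $1/\epsilon$, and $\log N$. For least squares, the same distribution needs only $O(r\log r+r/\epsilon)$ rows. After preprocessing that scales linearly with the mode lengths, each draw costs $\mathrm{poly}(r,\log N)$ operations.

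## 1. Introduction

The CP decomposition is usually fitted by updating one factor matrix at a time. When the data contain outliers, the squared error is often replaced by a robust loss [7]. This makes sampling more important. For least squares, the zeros of a sparse tensor can be handled through Gram matrices, whereas direct evaluation of a general loss visits every entry. In this paper we show that the sampling theorem of Larsen and Kolda [10] extends to robust losses, with sample size nearly linear in the rank and cost polynomial in the tensor order.

### 1.1. CP regression problem

Let $A_k\in\mathbb R^{n_k\times r}$ with $n_k\ge2$ for $k\in[d]$, and put $N=\prod_kn_k$. The Khatri–Rao product (KRP) $Z=A_d\odot\cdots\odot A_1$ has the rows
$$z_i^\top=A_1(i_1,:)\circledast\cdots\circledast A_d(i_d,:),$$
where $\circledast$ is the entrywise product. We assume $Z\ne0$. Given an unfolded tensor $X\in\mathbb R^{n\times N}$, a loss $f$, and a feasible set $\mathcal C\subseteq\mathbb R^{n\times r}$, the update solves
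$$\min_{B\in\mathcal C}L(B),\qquad L(B)=\sum_{i=1}^N\sum_{j=1}^nf\big((ZB^\top-X^\top)_{ij}\big).$$
The sketched problem draws $\xi_1,\dots,\xi_s$ independently from a distribution $\mathbf p$ on $[N]$ and minimizes
$$\tilde L(B)=\sum_{l=1}^s\frac1{sp_{\xi_l}}\sum_{j=1}^nf\big((ZB^\top-X^\top)_{\xi_lj}\big).$$
It reads only $s$ fibers of the tensor. The distribution must be chosen without reading $X$ or forming $Z$. For $f(t)=t^2$ without constraints, this is the setting of [10].

### 1.2. Related work

The main theorem of [10, §5.1] takes $\mathbf p$ to be the product of the leverage score distributions of the factors. It requires $s=r^d\max\{C\log(r/\delta),1/(\delta\epsilon)\}$ for failure probability $\delta$. Malik [11] removed the exponential dependence on $d$, and Woodruff and Zandieh [16] gave a fast ridge leverage score sampler. Bharadwaj et al. [1] sample exactly by the leverage scores of $Z$, which replaces $r^d$ by $O(r)$. These guarantees are all Euclidean. Pu et al. [13] sample fibers for other losses within a stochastic descent method, rather than to solve each subproblem to relative accuracy.

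For explicit matrices, Musco, Musco, Woodruff, and Yasuda [12] treat robust regression with few label queries. Their bound is $r^{4-2\sqrt2}\,\mathrm{poly}(\log N,1/\epsilon)$ for the Huber loss and at least quadratic in $r$ for general losses. Jambulapati, Lee, Liu, and Sidford [8] obtain sparsifiers of nearly linear size under a lower growth condition on the loss, using the labels. Both methods process all $N$ rows. For $\ell_p$ losses, [12] also exploits Kronecker structure, but the Kronecker product of our factors has $r^d$ columns.

The closest non-Euclidean work on KRPs is by Bhattacharyya, Cormode, Fu, and Meel [2]. They estimate the total variation distance between mixtures of product distributions, a quantity of the form $\|Zx\|_1$, by sparsifying one mode at a time. We use that idea in Section 4.2. Regression additionally involves an unstructured right-hand side whose residual may be concentrated on any row. We handle this by proving a lower bound on the sampling probability of each of the $N$ rows.

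### 1.3. Our contributions

- We construct one implicit distribution on the rows of a KRP that gives a relative-error guarantee for every admissible loss; see Theorem 4.2. To our knowledge, no earlier KRP sampler of cost polynomial in $d$ had such a regression guarantee for any loss other than the square.
- For $f(t)=|t|^\nu$ with $1\le\nu\le2$, we sample a KRP by its Lewis weights up to a constant factor. For $1<\nu<2$, we also show that $\tilde O(r/\epsilon)$ fibers suffice, independently of $N$, $n$, and $d$; see Section 4.4.
- We show that $\Omega(r\epsilon^{-2}\log(N\epsilon^2/r))$ rows are necessary for the full class of losses, even if all factors but one have two rows; see Theorem 5.1.

For the squared loss, our sample size has the same order as that of [1] and does not improve on it.

## 2. Background on losses and weighted sampling

Throughout, $C$ is an absolute constant that may change from line to line, and $\log$ is in base two. Costs count exact real arithmetic operations, comparisons, and uniform random draws.

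### 2.1. Admissible losses

**Definition 2.1.** An even function $f$ with $f(0)=0$ is *admissible* if $u\mapsto f(\sqrt u)$ is nondecreasing and concave on $[0,\infty)$.

Examples are $|t|^\nu$ for $0<\nu\le2$, the indicator of $t\ne0$, the function $1-e^{-t^2/2}$, and the Huber, Cauchy, and Tukey losses. The basic example is $\phi(t)=\min\{1,t^2\}$. Its square root $g(t)=\min\{1,|t|\}$ satisfies
$$|g(a)-g(b)|\le g(a-b)\le g(a)+g(b).\tag{2.1}$$

**Lemma 2.2.** Every admissible $f$ is a pointwise limit of functions $f_m\le f$, each a finite nonnegative combination of functions $\phi(t/\lambda)$ with $\lambda>0$.

*Proof.* Interpolate $u\mapsto f(\sqrt u)$ linearly at the multiples of $2^{-m}$ in $[0,m]$, and continue by a constant. The result is concave and piecewise linear, so it is a nonnegative combination of functions $\min\{u,\lambda^2\}$. It lies below the original function by concavity and monotonicity. It converges because a concave function is continuous on $(0,\infty)$. ∎

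### 2.2. Weighted matrices and summaries

**Definition 2.3.** A *weighted matrix* $\mathcal Z$ is a finite list of nonzero rows $z_i\in\mathbb R^r$ with weights $w_i\ge1$. Write $\Phi_{\mathcal Z}(x)=\sum_iw_i\phi(z_i^\top x)$. A weighted matrix $\mathcal Y$ is a *$\gamma$-summary* of $\mathcal Z$ if
$$e^{-\gamma}\Phi_{\mathcal Z}(x)\le\Phi_{\mathcal Y}(x)\le e^{\gamma}\Phi_{\mathcal Z}(x)\quad\text{for all }x\in\mathbb R^r.$$

An ordinary matrix is given unit weights. Its zero rows are deleted, since they cancel in every difference $L(B)-L(B')$. The KRP of two weighted matrices consists of all nonzero entrywise products of their rows, with the weights multiplied.

**Lemma 2.4.**

(a) A $\gamma$-summary preserves the total weight, and every sum $\sum_iw_if(z_i^\top x)$ with $f$ admissible, within a factor $e^{\pm\gamma}$.

(b) Concatenating $\gamma$-summaries gives a $\gamma$-summary of the concatenation.

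(c) The KRP of a $\gamma$-summary and a $\gamma'$-summary is a $(\gamma+\gamma')$-summary of the KRP.

*Proof.* The total weight is $\sup_x\Phi(x)$, and the rest of (a) follows from Lemma 2.2. Part (b) is immediate. For (c), use $\Phi_{\mathcal A\odot\mathcal B}(x)=\sum_{(a,w)\in\mathcal A}w\,\Phi_{\mathcal B}(a\circledast x)$ to replace one factor at a time. ∎

For independent draws $\xi_1,\dots,\xi_s$ from a distribution $\mathbf p$ on the rows of $\mathcal Z$, and a vector $a$ indexed by those rows, define
$$\omega_l=\frac{w_{\xi_l}}{sp_{\xi_l}},\qquad \Delta[a]=\sum_{l=1}^s\omega_la_{\xi_l}-\sum_iw_ia_i .$$
If all $p_i$ are positive, then $\mathbb E\Delta[a]=0$. We write $Zx$ for the vector $(z_i^\top x)_i$ and apply scalar functions entrywise.

## 3. Tools for sketching with multiscale leverage scores

A row with a small leverage score can become important once a robust loss discounts the rows that dominate it. Following an idea of [12], we detect such rows by measuring leverage against random submatrices of every density. The scores below are designed so that a summary also preserves their sums over blocks of a KRP.

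In this section, $\mathcal Z=(z_i,w_i)$ has total weight at most $2N$, and $\Phi=\Phi_{\mathcal Z}$. The weighted matrix $\mathcal Y=(y_j,v_j)$ is a $\frac12$-summary of $\mathcal Z$ with at most $M$ rows. Note that $e^{1/2}<2$.

### 3.1. Clipped leverage scores and thinning

**Definition 3.1.** For a matrix $Y$ with $r$ columns and $z\in\mathbb R^r$, let
$$\tau_Y(z)=\min\{\|c\|_2^2:Y^\top c=z\},\qquad\psi_Y(z)=1-(1+\tau_Y(z))^{-1/2}.$$
If $z$ is outside the row space of $Y$, then $\tau_Y(z)=\infty$ and $\psi_Y(z)=1$.

Equivalently, $\tau_Y(z)$ is the least $\tau$ such that $(z^\top x)^2\le\tau\|Yx\|_2^2$ for all $x$. Thus $\tau_Z(z_i)$ is the leverage score $\ell_i(Z)$, and adding rows to $Y$ cannot increase $\tau_Y$. The function $1-(1+\tau)^{-1/2}$ is increasing and concave, and exceeds $1/4$ at $\tau=1$. Hence
$$\tfrac14\min\{1,\tau_Y\}\le\psi_Y\le\frac{\tau_Y}{1+\tau_Y}.\tag{3.1}$$

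**Lemma 3.2.** For every $Y$ and every $h\in\mathbb R^r$, a $\gamma$-summary preserves $\sum_iw_i\psi_Y(h\circledast z_i)$ within a factor $e^{\pm\gamma}$.

*Proof.* If $x$ is a centered Gaussian vector with covariance $\Sigma=(Y^\top Y+\lambda I)^{-1}$, then
$$\mathbb E\big[1-e^{-(z^\top x)^2/2}\big]=1-(1+z^\top\Sigma z)^{-1/2}.$$
This tends to $\psi_Y(z)$ as $\lambda\downarrow0$. Apply Lemma 2.4(a) to the loss $1-e^{-t^2/2}$ at the point $h\circledast x$, take expectations, and pass to the limit. ∎

**Definition 3.3.** For $q>0$, the *thinning* $Y_q$ of $\mathcal Y$ is the random matrix that contains the row $\sqrt{\max\{1,qv_j\}}\,y_j^\top$ with probability $\min\{1,qv_j\}$, independently for each $j$.

For $q\ge1$ the thinning is deterministic, and $Y_q=\sqrt q\,Y_1$. Lemma 2.4(a) with $f(t)=t^2$ gives
$$\tfrac12\sum_iw_iz_iz_i^\top\preceq Y_1^\top Y_1\preceq2\sum_iw_iz_iz_i^\top.\tag{3.2}$$
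The second bound in the next lemma adapts the uniform sampling argument of Cohen et al. [4].

**Lemma 3.4.** For all $q>0$ and $x\in\mathbb R^r$,
$$\mathbb E\sum_j\phi((Y_qx)_j)\le2q\Phi(x),\qquad\mathbb E\sum_jqv_j\psi_{Y_q}(y_j)\le r.$$

*Proof.* Since $\phi(\sqrt v\,t)\le v\phi(t)$ for $v\ge1$, the first expectation is at most $q\Phi_{\mathcal Y}(x)$.

For the second, let $\ell_j$ be the leverage score of row $j$ in $Y_q$, with $\ell_j=0$ if the row is absent. If $qv_j\ge1$, then $qv_j\psi_{Y_q}(y_j)\le qv_j\tau_{Y_q}(y_j)=\ell_j$.

If $qv_j<1$, let $t$ be the value of $\tau$ for $y_j$ against the other rows of $Y_q$. It is independent of whether row $j$ is kept. We have $\psi_{Y_q}(y_j)\le t/(1+t)$ by (3.1). If row $j$ is kept, then $\ell_j=t/(1+t)$ by the Sherman–Morrison formula, read as $1$ when $t=\infty$. Hence $qv_j\mathbb E\psi_{Y_q}(y_j)\le\mathbb E\ell_j$.

Sum over $j$ and use $\sum_j\ell_j\le r$. ∎

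### 3.2. Multiscale scores and sampling probabilities

**Definition 3.5.** Positive numbers $\sigma_i$ are *valid scores* for $(\mathcal Z,\mathcal Y)$ if, for every row $i$ and every $q\ge1/(16N)$ that is an integer power of two,
$$\Pr_{Y_q}\big[\,8q\min\{1,\tau_{Y_q}(z_i)\}\le\sigma_i\,\big]\ge\tfrac34.$$

Let $\mathcal Q$ be the set of powers of two in $[1/(16N),1]$, so that $|\mathcal Q|=O(\log N)$. For each $q\in\mathcal Q$, draw independent thinnings $Y_{q,1},\dots,Y_{q,K}$, and set
$$\sigma(z)=\frac{256}{K}\sum_{q\in\mathcal Q}\sum_{m=1}^K\big(q\,\psi_{Y_{q,m}}(z)+\psi_{Y_1}(z)\big).\tag{3.3}$$

**Lemma 3.6.** Let $K=\lceil C\log(N/\delta)\rceil$. From $\mathcal Y$ alone, in $\mathrm{poly}(M,r,\log(N/\delta))$ operations, one can find a function of the form (3.3) such that, with probability at least $1-\delta$, the scores $\sigma_i=\sigma(z_i)$ are valid and
$$\sum_iw_i\sigma_i\le2048\,r|\mathcal Q|.$$

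*Proof.* Draw $\lceil\log(2/\delta)\rceil$ independent candidates for $\sigma$. Keep the first one with $\sum_jv_j\sigma(y_j)\le1024\,r|\mathcal Q|$. By Lemma 3.4 and Markov's inequality, each candidate passes with probability at least $1/2$. Lemma 3.2 transfers the bound from $\mathcal Y$ to $\mathcal Z$.

For validity, fix a candidate, a row $i$, and $q\in\mathcal Q$. Let $a$ be the least number with $\Pr[q\psi_{Y_q}(z_i)\le a]\ge3/4$. Then $\Pr[q\psi_{Y_q}(z_i)\ge a]\ge1/4$. By Hoeffding's inequality, at least $K/8$ of the $K$ thinnings give a value at least $a$, except with probability $e^{-K/32}$. In that case $\sigma_i\ge32a$, and (3.1) gives the condition in Definition 3.5. There are at most $2N$ rows, so a union bound over candidates, rows, and $q$ has total at most $\delta/2$.

For $q>1$, (3.2) gives $\tau_{Y_1}(z_i)\le2$. Hence $8q\tau_{Y_q}(z_i)=8\tau_{Y_1}(z_i)\le64\psi_{Y_1}(z_i)\le\sigma_i$. ∎

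The following theorem assumes no KRP structure. We need it for these particular scores and for many right-hand sides, so we prove it in Appendix A.

**Theorem 3.7.** Let $\sigma_i$ be valid scores, and suppose $p_i\ge w_i\sigma_i/S$ for all $i$. Draw $s$ rows from $\mathbf p$. Put $\rho=s/S$ and $\Lambda=\log(2sM)$, and let $\eta,\delta\in(0,1)$.

(i) Suppose $\rho\ge C\eta^{-2}\big(\Lambda^4+\log(\log(8N)/\delta)\big)$. For any fixed set $I$ of rows, with probability at least $1-\delta$,
$$|\Delta[\mathbf 1_I\,\phi(Zx)]|\le\eta\Phi(x)\quad\text{for all }x.$$

(ii) Suppose $\mathcal Z=Z$ has unit weights and $\rho\ge C\eta^{-2}\delta^{-1}(\Lambda^5+\log\log(8N))$. For any fixed admissible $f$, $X$, and $B_*$, with probability at least $1-\delta$,
$$\big|\tilde L(B)-\tilde L(B_*)-L(B)+L(B_*)\big|\le9\eta\,\big(L(B)+L(B_*)\big)\quad\text{for all }B.\tag{3.4}$$

### 3.3. Reducing an explicit matrix by hybrid sampling

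To keep all weights at least one, we include high-probability rows deterministically, in the manner of [10, §4.2].

**Lemma 3.8.** Given $\gamma_0,\delta\in(0,1)$, there is $M=\mathrm{poly}(r,\log(N/\delta),1/\gamma_0)$ with the following property. For any weighted matrix with at most $M^2$ rows and total weight at most $2N$, a procedure $\mathrm{Reduce}$ returns at most $M$ weighted rows in $\mathrm{poly}(M)$ operations. They form a $\gamma_0$-summary with probability at least $1-\delta$.

*Proof.* Use the input as its own summary. Compute scores by Lemma 3.6 with failure probability $\delta/2$, and set $p_i\propto w_i\sigma_i$. Take $M$ even and draw $s=M/2$ rows.

Keep each row with $sp_i>1$ at its original weight; there are at most $s$ of these. Let $I$ consist of the other rows. Keep each draw that lands in $I$, with weight $\omega_l\ge1$. The error in $\Phi$ is then $\Delta[\mathbf 1_I\phi(Zx)]$.

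Apply Theorem 3.7(i) with $\eta=\gamma_0/2$ and failure probability $\delta/2$. Here $S=O(r\log N)$ and $\Lambda=O(\log M)$, so a polynomial $M$ satisfies its hypothesis. ∎

## 4. Efficient multiscale sampling for KRP matrices

We now apply these tools to $Z$ without listing its rows. Section 4.1 states the guarantee of the sampler and deduces the main theorem. Sections 4.2 and 4.3 construct the sampler.

### 4.1. Sampling probabilities and main theorem

**Lemma 4.1.** Given $A_1,\dots,A_d$ and $\delta\in(0,1/2)$, a randomized algorithm builds a distribution $\mathbf p$ on $[N]$ in
$$(n_1+\cdots+n_d)\,\mathrm{poly}(r,\log(N/\delta))$$
operations. Drawing an index and computing its exact probability costs $\mathrm{poly}(r,\log(N/\delta))$ operations.

With probability at least $1-\delta/2$, there are a $\frac12$-summary $\mathcal Y$ of $Z$ with at most $M=\mathrm{poly}(r,\log(N/\delta))$ rows and valid scores $\sigma_i$ for $(Z,\mathcal Y)$, such that $\mathbf p$ is supported on the nonzero rows and these rows satisfy
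$$p_i\ge\frac{\sigma_i}{4096\,r|\mathcal Q|}\ge\frac{\ell_i(Z)}{128\,r}.\tag{4.1}$$

**Theorem 4.2 (Tensor regression sketching for admissible losses).** Build $\mathbf p$ as in Lemma 4.1. Fix an admissible $f$, a matrix $X\in\mathbb R^{n\times N}$, an accuracy $\epsilon\in(0,1/2)$, and a set $\mathcal C$ on which $L$ has a minimizer $B_*$. Draw
$$s\ge C\,\frac{r\log N}{\epsilon^2\delta}\,\log^5\!\Big(\frac{r\log N}{\epsilon\delta}\Big)$$
rows. With probability at least $1-\delta$, every $\tilde B$ with $\tilde L(\tilde B)\le\tilde L(B_*)$ satisfies
$$L(\tilde B)\le(1+\epsilon)L(B_*).$$
In particular, this holds for every minimizer of $\tilde L$ over $\mathcal C$.

If $f(t)=t^2$, $\mathcal C=\mathbb R^{n\times r}$, and $\operatorname{rank}Z=r$, then the minimizer of $\tilde L$ has this guarantee as soon as $s\ge Cr\max\{\log(r/\delta),1/(\delta\epsilon)\}$.

*Proof.* Condition on the event in Lemma 4.1. Apply Theorem 3.7(ii) with $S=4096\,r|\mathcal Q|$, $\eta=\epsilon/27$, and failure probability $\delta/2$. The stated $s$ meets its hypothesis, because $S=O(r\log N)$ and $\log M=O(\log(r\log N/\delta))$. If $\tilde L(\tilde B)\le\tilde L(B_*)$, then (3.4) gives
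$$L(\tilde B)\le\frac{1+\epsilon/3}{1-\epsilon/3}\,L(B_*)\le(1+\epsilon)L(B_*).$$

For least squares we use the matrix theorem of [10, §3.2]. It states that if $p_i\ge\beta\ell_i(Z)/r$ for all $i$, then $O((r/\beta)\max\{\log(r/\delta),1/(\delta\epsilon)\})$ draws give a $(1+\epsilon)$-accurate solution with probability $1-\delta$. Apply it with $\delta/2$ and, by (4.1), with $\beta=1/128$. ∎

The distribution does not depend on $f$, $X$, $\mathcal C$, or $\epsilon$. The sample size does not depend on $n$, on the conditioning of the factors, or on the scale parameter of the loss.

### 4.2. Implicit summaries of KRP matrices

Put
$$H=\sum_k\lceil\log n_k\rceil,\qquad\gamma_0=\frac1{16rH^2},\qquad\gamma=2H\gamma_0=\frac1{8rH}.$$
Then $d\le H\le2\log N$. Every call to $\mathrm{Reduce}$ below uses accuracy $\gamma_0$ and failure probability $\delta/(4N)$. Step 1 is the merge-and-reduce method for coresets [6], and step 2 is the mode-by-mode reduction of [2].

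**Algorithm 1 (Preprocessing).**

1. For each $k$, build a balanced binary tree on $[n_k]$. At each node $I$, store a weighted matrix $\mathcal A_{k,I}$. At a leaf it is the corresponding row of $A_k$. At an internal node it is $\mathrm{Reduce}$ applied to the concatenation of the two children.
2. Let $\mathcal Z_{d+1}$ be a single row of ones with weight one. For $k=d,\dots,1$, set $\mathcal Z_k=\mathrm{Reduce}(\mathcal Z_{k+1}\odot\mathcal A_{k,[n_k]})$.
3. Set $\mathcal Y=\mathcal Z_1$, and compute $\sigma$ from $\mathcal Y$ by Lemma 3.6 with failure probability $\delta/4$.

**Lemma 4.3.** With probability at least $1-\delta/4$, $\mathcal Y$ is a $\gamma$-summary of $Z$, and every $\mathcal Z_{k+1}\odot\mathcal A_{k,I}$ is a $\gamma$-summary of $A_d\odot\cdots\odot A_{k+1}\odot A_k(I,:)$.

*Proof.* Suppose that all calls so far have succeeded. By Lemma 2.4(b), each $\mathcal A_{k,I}$ has error at most $\lceil\log n_k\rceil\gamma_0$. By Lemma 2.4(c), errors add across modes, and step 2 adds $\gamma_0$ per mode. So every error is at most $(H+d)\gamma_0\le\gamma$.

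In particular, the next input to $\mathrm{Reduce}$ has at most $M^2$ rows and total weight at most $e^\gamma N\le2N$, so Lemma 3.8 applies to it. There are $\sum_kn_k\le N$ calls, and a union bound finishes the proof. ∎

### 4.3. Implicit random row sampling

For $h\in\mathbb R^r$ and a node $I$ of tree $k$, define
$$\hat\mu(h,k,I)=\sum_{(y,v)\in\mathcal Z_{k+1}\odot\mathcal A_{k,I}}v\,\sigma(h\circledast y).$$
We descend the trees as in [1]. The branch probabilities are now estimates, as in the reduction from approximate counting to sampling [9].

**Algorithm 2 (One draw).** Start with $h=\mathbf 1$. For $k=1,\dots,d$:

1. Start at the root of tree $k$.
2. Until a leaf is reached, move to a child $I$ with probability proportional to $\hat\mu(h,k,I)$. If both values vanish, choose uniformly.
3. At the leaf $i_k$, replace $h$ by $h\circledast A_k(i_k,:)^\top$.

Return $i=(i_1,\dots,i_d)$ and the product $p_i$ of the branch probabilities.

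*Proof of Lemma 4.1.* Algorithm 1 makes $\sum_kn_k$ calls of polynomial cost. Algorithm 2 evaluates $\sigma$ at most $2HM^2$ times. This gives the stated costs.

Condition on the events of Lemmas 4.3 and 3.6. A state $(i_1,\dots,i_{k-1},I)$ of the walk represents the rows of $Z$ with that prefix and with $i_k\in I$. Let $\mu$ be the sum of $\sigma(z_i)$ over those rows.

The function $\sigma$ is a nonnegative combination of functions $\psi_Y$. Lemma 3.2 holds for all $Y$ and $h$ simultaneously, so it applies even though $\sigma$ depends on the summaries. With Lemma 4.3, it gives
$$e^{-\gamma}\mu\le\hat\mu\le e^{\gamma}\mu$$
at every state. The walk therefore never enters a state with $\mu=0$. Each branch has probability at least $e^{-2\gamma}\mu(\text{child})/\mu(\text{parent})$. These ratios telescope over at most $H$ steps, so
$$p_i\ge e^{-2\gamma H}\frac{\sigma(z_i)}{\sum_{i'}\sigma(z_{i'})}\ge\frac{\sigma(z_i)}{2\sum_{i'}\sigma(z_{i'})}.\tag{4.2}$$
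Lemma 3.6 now gives the first inequality in (4.1). For the second, (3.2) gives $\tau_{Y_1}(z_i)\ge\ell_i(Z)/2$. By (3.1) and (3.3),
$$\sigma(z_i)\ge256|\mathcal Q|\,\psi_{Y_1}(z_i)\ge32|\mathcal Q|\,\ell_i(Z).\qquad∎$$

### 4.4. Sampling for power losses

Let $1\le\nu\le2$ and $\operatorname{rank}Z=r$. There is a unique $G\succ0$ with $G^{-1}=\sum_i(z_i^\top Gz_i)^{\nu/2-1}z_iz_i^\top$. The *Lewis weights* $\ell_i^{(\nu)}=(z_i^\top Gz_i)^{\nu/2}$ sum to $r$, and they equal the leverage scores when $\nu=2$. For an explicit matrix, they can be computed within a constant factor in polynomial time [5], and hence so can $G$.

**Theorem 4.4.** With the costs and success probability of Lemma 4.1, one can sample the rows of $Z$ from a distribution with $p_i\ge\ell_i^{(\nu)}/(Cr)$ for all $i$.

*Proof.* The function $z\mapsto(z^\top\Sigma z)^{\nu/2}$ is a constant multiple of a Gaussian average of $|z^\top x|^\nu$. As in Lemma 3.2, summaries preserve its sums for every $\Sigma\succeq0$.

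Let $G'$ be the analogue of $G$ for the explicit matrix with rows $v_j^{1/\nu}y_j^\top$, where $(y_j,v_j)\in\mathcal Y$. Put $D=G^{-1/2}G'G^{-1/2}$ and $u_i=G^{1/2}z_i/\|G^{1/2}z_i\|_2$. Then $\sum_i\ell_i^{(\nu)}u_iu_i^\top=I$. By Jensen's inequality,
$$\operatorname{tr}D^{\nu/2}\le\sum_i\ell_i^{(\nu)}(u_i^\top Du_i)^{\nu/2}=\sum_i(z_i^\top G'z_i)^{\nu/2}\le e^\gamma r.$$
Exchanging the roles of the two matrices gives $\operatorname{tr}D^{-\nu/2}\le e^\gamma r$. The eigenvalues $\lambda_j$ of $D^{\nu/2}$ therefore satisfy
$$\sum_j(\lambda_j+\lambda_j^{-1}-2)\le2r(e^\gamma-1)\le\tfrac12 .$$
Every term is nonnegative, so $\lambda_j\in[1/2,2]$. Thus $(z_i^\top G'z_i)^{\nu/2}$ is within a factor two of $\ell_i^{(\nu)}$ for every row of $Z$. Compute a constant-factor approximation $G''$ of $G'$, run Algorithm 2 with $\sigma(z)=(z^\top G''z)^{\nu/2}$, and apply (4.2). ∎

For power losses, the number of fibers read can also be made independent of $N$.

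**Corollary 4.5.** Fix $1\le\nu<2$, and let $f(t)=|t|^\nu$ and $\mathcal C=\mathbb R^{n\times r}$. From the factors alone, in $(\sum_kn_k)\,\mathrm{poly}(r,\log N,1/\epsilon)$ operations, one can select and weight $r\epsilon^{-1}\,\mathrm{polylog}(r/\epsilon)$ rows whose minimizer is $(1+\epsilon)$-accurate with probability at least $0.9$. For $\nu=1$, replace $\epsilon^{-1}$ by $\epsilon^{-2}$.

*Proof.* Woodruff and Yasuda [15, Theorem 1.5] achieve these row counts for an explicit design matrix. Their method runs in polynomial time, allows any number of right-hand sides, does not read them, and succeeds with probability $0.99$.

Draw a sample by Theorem 4.2 with $\delta=0.01$ and accuracy $\epsilon'$. Absorb the weights into the rows, and apply their method with accuracy $\epsilon'$. The resulting minimizer $\hat B$ satisfies $\tilde L(\hat B)\le(1+\epsilon')\tilde L(B_*)$. By Markov's inequality, $\tilde L(B_*)\le100L(B_*)$ with probability at least $0.99$. Then (3.4) gives $L(\hat B)\le(1+C\epsilon')L(B_*)$. Take $\epsilon'=\epsilon/C$. ∎

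## 5. Lower bound on the number of samples

For general admissible losses, neither the factor $\log N$ nor the exponent of $\epsilon$ in Theorem 4.2 can be removed. A logarithmic obstruction for sensitivities appears in [12], and biased-coin lower bounds for regression appear in [3, 12]. We combine the two inside a KRP.

**Theorem 5.1.** Let $d\ge2$, $n_1=r$, $0<\epsilon\le1/80$, and $N\epsilon^2/r\ge2$. Take $f=\phi$, $n=1$, and $\mathcal C=\mathbb R^{1\times r}$. There are factor matrices with the following property. Any randomized method that selects
$$s\le\frac{r\log(N\epsilon^2/r)}{80000\,\epsilon^2}$$
rows before seeing $X$, and reads only those rows, fails to be $(1+\epsilon)$-accurate with probability at least $1/4$ for some $X$.

*Proof.* Take $A_1=I_r$. For $k\ge2$, let every entry in row $i$ of $A_k$ equal $2^{-(i-1)n_2\cdots n_{k-1}}$. The rows of $Z$ are then $2^{1-a}e_j^\top$ for $a\in[N/r]$ and $j\in[r]$. The problem splits into $r$ blocks with scalar unknowns $x_j$.

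Put $\kappa=20\epsilon\le1/4$. Choose $m$ uniformly among the powers of two in $[16/\kappa^2,N/(2r)]$. There are at least $\log(N\epsilon^2/r)$ of them. Choose independent uniform signs $\theta_j$. Give row $(a,j)$ the label $\zeta_{aj}2^{2m-a}$ if $a\le2m$, and zero otherwise. Given $m$ and $\theta$, the signs $\zeta_{aj}$ are independent. They are uniform for $a\le m$, and equal $\theta_j$ with probability $\frac12+\kappa$ for $m<a\le2m$.

*Cost of a wrong sign.* The value $x_j=\theta_j2^{2m-1}$ has block loss at most $\#\{a:\zeta_{aj}\ne\theta_j\}+1/3$. Any $x_j$ with $\theta_jx_j\le0$ has block loss at least $\#\{a:\zeta_{aj}=\theta_j\}$. Its excess is therefore at least $D_j-1/3$, where $D_j=\theta_j\sum_a\zeta_{aj}$ has mean $2\kappa m$. By Hoeffding's inequality, $\Pr[D_j<\kappa m]\le e^{-\kappa^2m/4}\le e^{-4}$.

*Probability of a wrong sign.* Let $s_j$ count the selected rows of block $j$ with $m<a\le2m$. Condition on $m$, the method's randomness, and the other blocks. The laws of the observed labels under $\theta_j=\pm1$ have relative entropy at most $16\kappa^2s_j$. Pinsker's inequality gives
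$$\Pr[\theta_jx_j\le0]\ge\tfrac12\Big(1-\sqrt{8\kappa^2s_j}\Big).$$
The windows $(m,2m]$ are disjoint, so the average of $s_j$ over $m$ and $j$ is at most $1/(200\kappa^2)$. By Jensen's inequality, the expected fraction of wrong signs is at least $2/5$.

The expected fraction of blocks with both a wrong sign and $D_j\ge\kappa m$ thus exceeds $1/3$. Hence this fraction exceeds $1/9$ with probability at least $1/4$. In that case the total excess is greater than
$$\tfrac r9(\kappa m-\tfrac13)\ge\tfrac1{10}r\kappa m=2\epsilon rm.$$
The optimal loss is at most $L(0)=2rm$, so the method fails. Averaging over the labels yields a fixed $X$. ∎

## 6. Conclusions

A single distribution, computed from the factor matrices, sketches the CP regression problem for every admissible loss. At constant failure probability, its sample size is optimal for this class up to logarithms of $r$, $1/\epsilon$, and $\log N$.

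The results are theoretical, and the polynomial in our cost per draw has much higher degree than that of the Euclidean sampler in [1]. We reduce the size of the subproblem, but for nonconvex losses we do not provide an efficient solver for the sketched problem. Lowering the cost per draw, and treating asymmetric losses or losses that grow faster than the square, are left for future work.

## Appendix A. Proof of Theorem 3.7

We use the notation of Section 3. When the sample is fixed, a subscript $l$ refers to row $\xi_l$. The hypothesis on $\mathbf p$ gives
$$\omega_l\sigma_l\le1/\rho,\qquad\sum_iw_i\sigma_i\le S.\tag{A.1}$$
As in [3, 12, 15], we control differences of losses rather than the losses themselves.

### A.1. Consequences of two structural conditions

Let $\mathcal E$ be the event
$$|\Delta[\phi(Zx)]|\le\eta\Phi(x)\quad\text{for all }x.\tag{SC1}$$
For a vector $b$ indexed by the rows, put $R_b=\sum_iw_i\phi(b_i)$ and
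$$V_b=\sup_x\Big(\big|\Delta[\phi(Zx-b)-\phi(b)]\big|-4\eta\Phi(x)\Big)\ge0.$$
The second condition is
$$\mathbb E[\mathbf 1_{\mathcal E}V_b]\le\frac{C\Lambda^5}{\eta\rho}R_b\quad\text{for every fixed }b.\tag{SC2}$$

**Lemma A.1.** For unit weights, (SC2) implies that (3.4) holds with probability at least $\Pr[\mathcal E]-C\Lambda^5/(\eta^2\rho)$.

*Proof.* Define
$$V_f=\sup_B\Big(\big|\tilde L(B)-\tilde L(B_*)-L(B)+L(B_*)\big|-8\eta\big(L(B)+L(B_*)\big)\Big)_+ .$$
Let $b_j$ be column $j$ of $X^\top-ZB_*^\top$, and let $x_j$ be column $j$ of $(B-B_*)^\top$. By (2.1), $\phi(a)\le2\phi(a-b)+2\phi(b)$.

First suppose $f=\sum_ma_m\phi(\cdot/\lambda_m)$ with finitely many $a_m\ge0$. Applying the definition of $V_{b_j/\lambda_m}$ at $x_j/\lambda_m$ and summing gives $V_f\le\sum_{j,m}a_mV_{b_j/\lambda_m}$. Hence
$$\mathbb E[\mathbf 1_{\mathcal E}V_f]\le C\Lambda^5L(B_*)/(\eta\rho).$$
For general $f$, take the approximations $f_m$ of Lemma 2.2. Then $V_f\le\liminf_mV_{f_m}$, and Fatou's lemma gives the same bound. Finally, apply Markov's inequality to the event $\mathbf 1_{\mathcal E}V_f>\eta L(B_*)$. If $L(B_*)=0$, this event has probability zero. ∎

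### A.2. Covering bounds from valid scores

**Lemma A.2.** For all $i$ and $x$, we have $\phi(z_i^\top x)\le\sigma_i\Phi(x)$. In particular, $S\ge1$.

*Proof.* Assume $\Phi(x)>0$, and choose a power of two $q$ with $1/8<q\Phi(x)\le1/4$. Then $q>1/(16N)$. By Lemma 3.4, with probability at least $1/2$ we have $\sum_j\phi((Y_qx)_j)<1$, and so $\|Y_qx\|_2<1$. Some such outcome also satisfies the event in Definition 3.5. For that outcome,
$$\phi(z_i^\top x)\le\min\{1,\tau_{Y_q}(z_i)\}\le\sigma_i/(8q)\le\sigma_i\Phi(x).$$
Multiplying by $w_i$ and summing gives $\sum_iw_i\sigma_i\ge1$. ∎

Fix $b$ and $T>0$, and let $e_i(x)=g(z_i^\top x-b_i)-g(b_i)$. By (2.1), $|e_i(x)|\le g(z_i^\top x)$. For a fixed sample, define
$$u_l(x)=\frac{e_l(x)}{\sqrt{\sigma_lT}},\qquad U=\{u(x):\Phi(x)\le T\}.$$
Then $0\in U\subseteq[-1,1]^s$ by Lemma A.2.

**Lemma A.3.** For $1/(2s)\le\theta\le1$, the set $U$ contains a $3\theta$-net in the maximum norm of size at most $\exp(C\Lambda^2/\theta^2)$.

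*Proof.* Since $\Phi\le2N$, increasing $T$ beyond $2N$ only scales $U$ down. So assume $T\le2N$. Let $\mathcal P$ be a finite set of points with $\Phi(x)\le T$ whose images $u(x)$ are pairwise more than $3\theta$ apart. It suffices to bound $|\mathcal P|$.

*Choosing a thinning.* Choose a power of two $q$ with $\theta^{-2}\le qT<2\theta^{-2}$. If $\sigma_l\ge q$, then $|u_l|\le\theta$ throughout $U$, so coordinate $l$ separates no two points of $\mathcal P$. We discard these coordinates. By validity, each remaining coordinate has $\tau_{Y_q}(z_l)\le\sigma_l/q$ with probability at least $3/4$.

Stack $k=\lceil\log_4(4s)\rceil$ independent copies of $Y_q$ into a matrix $Y$. With probability at least $3/4$, every remaining $l$ has a representation
$$z_l=\sqrt{\sigma_l/q}\;Y^\top c_l,\qquad\|c_l\|_2\le1.\tag{A.2}$$
Let $\alpha=\lceil16k/\theta^2\rceil$. By Lemma 3.4 and Markov's inequality, each $x\in\mathcal P$ violates
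$$\sum_j\phi((Yx)_j)\le\alpha\tag{A.3}$$
with probability at most $1/4$. Hence, with probability at least $1/2$, at least half of $\mathcal P$ satisfies (A.3). Fix an outcome $Y$ for which this and (A.2) both hold. We encode each point that satisfies (A.3).

*Encoding the small entries.* Write $Yx=y'+y''$, where $y'$ holds the entries of magnitude greater than one. Then $y'$ has at most $\alpha$ nonzeros, and $\|y''\|_2^2\le\alpha$.

We approximate $y''$ by a perceptron argument, as in [17]. Start with $v=0$. While some $l$ has $|c_l^\top(y''-v)|>1$, add $\pm c_l$ to $v$, using the sign of that inner product. Each step lowers $\|y''-v\|_2^2$ by more than one. So there are at most $\alpha$ steps and at most $(2s+1)^\alpha$ possible final vectors $v$. Put
$$\hat u_l=\frac{g\big(\sqrt{\sigma_l/q}\;c_l^\top(y'+v)-b_l\big)-g(b_l)}{\sqrt{\sigma_lT}}.$$
Since $g$ is $1$-Lipschitz, $|\hat u_l-u_l(x)|\le(qT)^{-1/2}\le\theta$. In particular, $|\hat u_l|\le2$.

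*Encoding the large entries.* There are at most $(kM+1)^\alpha$ possible supports for $y'$. Fix the support and $v$. The sublevel sets of $g$ are intervals. Therefore, for any number $a$, whether $\hat u_l\le a$ is decided by the signs of at most two affine functions of $y'$.

Let $a$ range over the multiples of $\theta$ in $[-2,2]$, and let $l$ range over the remaining coordinates. This gives $F\le Cs/\theta$ affine functions of at most $\alpha$ variables. By the standard count of faces in a hyperplane arrangement, they have at most $\sum_{j\le\alpha}2^j\binom Fj\le(2F+1)^\alpha$ sign patterns.

Two points with the same $v$, support, and sign pattern have vectors $\hat u$ within $\theta$ of each other. Their images $u(x)$ are then within $3\theta$, so they are the same point of $\mathcal P$. Hence
$$|\mathcal P|\le2\big[(2s+1)(kM+1)(2F+1)\big]^\alpha\le\exp(C\Lambda^2/\theta^2).\qquad∎$$

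**Lemma A.4.** Let $\Psi:U\to\mathbb R^s$ satisfy $\Psi(0)=0$ and $\|\Psi(u)-\Psi(u')\|_2\le D\|u-u'\|_\infty$. For a vector $\varepsilon$ of independent uniform signs and $m\ge2$,
$$\Big\|\sup_{u\in U}|\varepsilon^\top\Psi(u)|\Big\|_{L^m}\le CD(\Lambda^2+\sqrt m).$$

*Proof.* Let $J=\lceil\log s\rceil$. Put $u^0=0$. For $1\le j\le J$, let $u^j$ be a nearest point to $u$ in the net with $\theta=2^{-j}$.

The increments $\Psi(u^j)-\Psi(u^{j-1})$ have Euclidean norm at most $9D2^{-j}$ and take at most $\exp(C\Lambda^24^j)$ values. By Hoeffding's inequality and a union bound, the maximum of their absolute inner products with $\varepsilon$ has $L^m$ norm at most $CD2^{-j}(\Lambda2^j+\sqrt m)$. The remainder satisfies $|\varepsilon^\top(\Psi(u)-\Psi(u^J))|\le3D\sqrt s\,2^{-J}\le3D$. Sum over $j$, using $J\le\Lambda$. ∎

### A.3. Proof that the sample meets the structural conditions

We have $\phi(z_i^\top x-b_i)-\phi(b_i)=e_i(x)^2+2g(b_i)e_i(x)$. Accordingly, define
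$$Q_T=\frac1T\sup_{\Phi(x)\le T}|\Delta[e(x)^2]|,\qquad P_T=\frac1{\sqrt T}\sup_{\Phi(x)\le T}|\Delta[g(b)e(x)]|.$$

**Lemma A.5.** For $m\ge2$ and $a=(\Lambda^2+\sqrt m)/\sqrt\rho$,
$$\|Q_T\|_{L^m}\le C(a+a^2),\qquad\mathbb EP_T^2\le C\Lambda^4R_b/\rho.$$
The first bound also holds with $\mathbf 1_Ie(x)^2$ in place of $e(x)^2$, for a fixed set $I$.

*Proof.* By symmetrization, each $L^m$ norm is at most twice that of the corresponding sum over the sample with independent random signs. We apply Lemma A.4 conditionally on the sample.

For $Q_T$ we use Rudelson's self-bounding argument [14]. Take $\Psi_l(u)=\omega_l\sigma_lu_l^2$. Every $u\in U$ has $\sum_l\omega_l\sigma_lu_l^2\le1+Q_T$, because $\sum_iw_ie_i(x)^2\le\Phi(x)$. By (A.1),
$$\|\Psi(u)-\Psi(u')\|_2^2\le\frac{\|u-u'\|_\infty^2}{\rho}\sum_l\omega_l\sigma_l(u_l+u_l')^2\le\frac{4(1+Q_T)}{\rho}\|u-u'\|_\infty^2 .$$
Thus $\|Q_T\|_{L^m}\le Ca\,(1+\|Q_T\|_{L^m})^{1/2}$. Since $Q_T$ is bounded, we may solve this inequality, which gives the first claim. For the version with $I$, set $\Psi_l=0$ when $\xi_l\notin I$ and restrict all sums to $I$.

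For $P_T$, take $\Psi_l(u)=\omega_l\sqrt{\sigma_l}\,g(b_l)u_l$. By (A.1), we may use $D^2=\rho^{-1}\sum_l\omega_l\phi(b_l)$, whose mean is $R_b/\rho$. ∎

**Lemma A.6.** If $\rho\ge C\Lambda^4/\eta^2$, then (SC2) holds.

*Proof.* Write $R=R_b$ and $\Delta_x=\Delta[\phi(Zx-b)-\phi(b)]$. If $R=0$, then $b=0$ and $V_b=0$ on $\mathcal E$. Otherwise, let $J=\lceil\log s\rceil$ and $\mathcal T=\{2^jR:|j|\le J\}$.

*Case $\Phi(x)\le2^JR$.* Let $T$ be the least element of $\mathcal T$ with $T\ge\Phi(x)$. Then $T\le2\Phi(x)+R/s$, and
$$|\Delta_x|\le TQ_T+2\sqrt T\,P_T\le2\eta T+T(Q_T-\eta)_++P_T^2/\eta.$$
Therefore
$$|\Delta_x|-4\eta\Phi(x)\le\frac{2R}s+\sum_{T\in\mathcal T}\Big(T(Q_T-\eta)_++\frac{P_T^2}\eta\Big).\tag{A.4}$$
With $m=2J+2$, Lemma A.5 gives $\|Q_T\|_{L^m}\le\eta/2$. Hence $\mathbb E(Q_T-\eta)_+\le\eta^{1-m}\,\mathbb EQ_T^m\le2^{-m}$. Also $\sum_{T\in\mathcal T}T\le2^{J+1}R$, $|\mathcal T|\le3\Lambda$, and $s\ge\rho$. So the right side of (A.4) has mean at most $C\Lambda^5R/(\eta\rho)$.

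*Case $\Phi(x)>2^JR$.* Put $t_i=\sqrt{\sigma_i}\,g(b_i)$. By (2.1) and Lemma A.2,
$$|\phi(z_i^\top x-b_i)-\phi(b_i)-\phi(z_i^\top x)|\le2g(z_i^\top x)g(b_i)\le2\sqrt{\Phi(x)}\,t_i.$$
Cauchy–Schwarz and (A.1) give $\sum_iw_it_i\le\sqrt{SR}\le\sqrt{\Phi(x)/\rho}$. On $\mathcal E$, it follows that
$$|\Delta_x|\le\eta\Phi(x)+2\sqrt{\Phi(x)}\Big(|\Delta[t]|+2\sqrt{\Phi(x)/\rho}\Big)\le3\eta\Phi(x)+\Delta[t]^2/\eta,$$
where we used $4/\sqrt\rho\le\eta$. By independence and (A.1), $\mathbb E\Delta[t]^2\le\mathbb E\sum_l\omega_l^2\sigma_l\phi(b_l)\le R/\rho$.

On $\mathcal E$, the variable $V_b$ is at most the right side of (A.4) plus $\Delta[t]^2/\eta$. Taking expectations gives (SC2). ∎

### A.4. Completing the proof

For part (i), take $b=0$, so that $e(x)^2=\phi(Zx)$, and use the version of $Q_T$ restricted to $I$. Let $m=\lceil\log(\log(8N)/\delta)\rceil$. Lemma A.5 gives $\|Q_T\|_{L^m}\le\eta/4$, so $\Pr[Q_T>\eta/2]\le2^{-m}$.

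Take a union bound over $T=1,2,4,\dots$, up to the first power of two that is at least $2N$. There are at most $\log(8N)$ such values. This proves (i) for every $x$ with $\Phi(x)\ge1/2$.

If $0<\Phi(x)<1/2$, scale $x$ up until $\Phi(x)=1/2$. All weights are at least one, so no entry of $Zx$ reaches magnitude one along the way. Both sides of the inequality therefore scale quadratically, and (i) holds for $x$ as well. The case $\Phi(x)=0$ is trivial.

For part (ii), part (i) gives $\Pr[\mathcal E]\ge1-\delta/2$, and Lemma A.6 gives (SC2). The hypothesis on $\rho$ makes the remaining failure probability in Lemma A.1 at most $\delta/2$. ∎
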